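# The Exact Trade-off between Metareasoning and Bandit Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo tree search usually selects its simulations with a bandit algorithm. Hay and Russell objected that this solves the wrong problem: a metareasoner pays for time, may stop, and is judged only on its final choice. We ask how well a single selection rule can solve both problems, and answer exactly in their normal sampling model. As the cost $c$ of a computation tends to zero, the optimal metalevel regret is $c^{2/3+o(1)}$. For $1\le\gamma\le2$, a rule with metalevel regret $c^{\gamma/(1+\gamma)}$ must incur $\gamma$ times the Lai–Robbins regret and $1+2(\gamma-1)^2/\gamma$ times the optimal Bayesian bandit regret. One index rule attains these bounds together. Thus an optimal bandit algorithm is a polynomially suboptimal metareasoner, while an optimal metareasoner need only be a factor of two from an optimal bandit algorithm. We also show that UCB, suitably stopped, is an asymptotically optimal metareasoner, including the leading constant, if and only if its exploration constant is at least 2.

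## 1 Introduction

An agent that evaluates its actions by simulation must decide which action to simulate next and when to stop. The most common answer to the first question comes from UCT (Kocsis and Szepesvári, 2006), which applies the UCB algorithm (Auer et al., 2002). After $n$ simulations, UCB selects the action that maximizes

$$\text{average result}+\kappa\sqrt{\frac{\log n}{\text{number of times simulated}}}.$$

Hay and Russell (2011) argued that selecting computations is a ranking and selection problem, for which the bandit framework is inappropriate. They defined a metalevel regret that charges $c$ per computation, and asked for an algorithm that does for this regret what UCB does for bandit regret. Hay et al. (2012) found in experiments that UCB falls short even when it is given a good stopping rule.

Any rule for selecting simulations can be scored in both ways. We can run it forever and record its bandit regret, or give it the best stopping rule and record its metalevel regret. Which pairs of scores are possible? For normally distributed samples of unit variance we find the following.

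- The two objectives conflict. No rule that attains the bandit constant of Lai and Robbins (1985), or the Bayesian constant of Lai (1987), has metalevel regret $O(c^\beta)$ for any $\beta>1/2$. The optimal exponent is $2/3$.
- The conflict has an exact price. For $1\le\gamma\le 2$, reaching the exponent $\gamma/(1+\gamma)$ multiplies the two bandit constants by at least $\gamma$ and $1+2(\gamma-1)^2/\gamma$ (Theorem 2). An index rule pays no more than this (Theorem 6).
- At $\gamma=2$ both factors equal 2, and the metalevel regret of that rule is $1+o(1)$ times the optimum over all policies.
- UCB itself is optimal in this sense exactly when $\kappa\ge2$. For $\kappa<2$ its exponent is $\kappa^2/(\kappa^2+2)$ (Theorem 7).

Informally, the factor of two arises as follows. Instances whose two best actions differ by about $\delta$ have prior probability about $\delta$. A regret of $c^{2/3}$ allows them $n\approx c^{-1/3}/\delta$ samples and an error probability of $c^{2/3}/\delta^2=(n\delta^2)^{-2}$. A bandit algorithm needs only an error probability of $(n\delta^2)^{-1}$ by that time. Squaring the error probability takes twice as many samples of the worse action.

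That low cumulative regret limits the quality of a final choice was shown by Bubeck et al. (2011), and quantified further by Degenne et al. (2019) and Zhong et al. (2021). Fan and Glynn (2021) related the exploration constant to the polynomial probability of starving the best action, a mechanism we use. Qin and Russo (2024) found a sharp frontier between regret and experiment length for a fixed instance and a known population size. These results are not averaged over a prior, whereas metalevel regret is, and its leading term comes from gaps that shrink with $c$.

A separate line of work studies Bayesian selection on its own, with a fixed budget (Komiyama et al., 2021) or fixed confidence (Jang et al., 2024; Russo and Pacchiano, 2026). It obtains rates up to constant or logarithmic factors, using selection rules built for the given budget or confidence. The scaling $c^{2/3}$ goes back to Chernoff (1961). To our knowledge the frontier, the factor of two and the threshold for UCB are new.

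Section 2 defines the two regrets. Section 3 proves the lower bounds. Section 4 constructs a stopping rule for a class of bandit algorithms and derives the matching upper bounds. Section 5 discusses what remains for tree search.

## 2 Selection rules

### 2.1 Two regrets for one rule

We use the normal sampling model of Hay and Russell (2011, Section 4.4). There is a fixed number $k\ge2$ of actions. Their expected utilities $\theta_i$ are independent $\mathrm{Normal}(0,\sigma_0^2)$ variables, with density $f$ and distribution function $F$. Given $\theta$, the samples of action $i$ are independent $\mathrm{Normal}(\theta_i,1)$. Table 1 gives our notation.

| | |
|---|---|
| $\theta^*$, $\Delta_i$ | The best utility $\max_j\theta_j$, and the gap $\theta^*-\theta_i$. |
| $\Delta$ | The gap of the second best action. |
| $\bar X_{im}$ | The mean of the first $m$ samples of action $i$. |
| $Z_{im}$ | $\sqrt m(\bar X_{im}-\theta_i)$. The array of these is independent of $\theta$. |
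| $N_i(n)$ | The number of samples of action $i$ among the first $n$. |
| $\mathrm P_\theta$, $\mathrm E_\theta$ | Probability and expectation given $\theta$. |
| $C$ | A constant, not always the same, depending only on fixed parameters. |

Table 1: Notation.

**Definition 1.** A **selection rule** $\pi$ chooses the next action to sample from the results so far, possibly at random. It never stops and does not depend on $c$. Its **bandit regret** is

$$B_n(\theta)=\sum_i\Delta_i\,\mathrm E_\theta N_i(n),\qquad B_n=\mathrm E\,B_n(\theta).$$

Its **metalevel regret** is

$$R_c(\pi)=\inf_{\tau,d}\mathrm E[c\tau+\Delta_d],$$

where $\tau$ ranges over stopping times and $d$ over choices of action made at time $\tau$.

The optimal regret in the sense of Hay and Russell is $R_c^*=\inf_\pi R_c(\pi)$, with the infimum taken separately for each $c$.

For any $\varphi\ge0$,

$$\mathrm E\sum_{i:\Delta_i>0}\varphi(\Delta_i)=\int_0^\infty\varphi(y)q(y)\,dy,\qquad q(y)=k(k-1)\int f(x)f(x-y)F(x)^{k-2}dx. \tag{1}$$

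The function $q$ is bounded and continuous. In particular, $\Delta$ has a bounded density. Put $g=q(0)$.

**Definition 2.** The **Lai–Robbins ratio** and the **Bayes ratio** of a selection rule are

$$\frac{B_n(\theta)}{\log n\sum_{i:\Delta_i>0}2/\Delta_i}\qquad\text{and}\qquad\frac{B_n}{(g/2)\log^2n}.$$

The denominators are the optimal asymptotic regrets of Lai and Robbins (1985) and Lai (1987). We use them only as units.

### 2.2 Index rules

**Definition 3.** An **index rule** samples each action once. Thereafter, at time $n$, it selects an action maximizing $\bar X_{im}+\sqrt{2h(n,m)/m}$, where $m=N_i(n)$. Here $h\ge0$ is defined for real $1\le m\le n$. The rule is **admissible** if $h$ is nondecreasing in $n$, nonincreasing in $m$, and for all large $n$

$$\log(n/m)+\sqrt{\log n}\le h(n,m)\le C\log n.$$

UCB with constant $\kappa$ has $h=(\kappa^2/2)\log n$, and is admissible for $\kappa>\sqrt2$. For $1\le\gamma\le2$, let $\pi_\gamma$ be the admissible rule with

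$$h(n,m)=\max\left\{\log\frac nm,\ \log\frac{n^\gamma}{m^{1+\gamma/2}}\right\}+\sqrt{\log n}.$$

Thus $\pi_2$ uses $2\log(n/m)+\sqrt{\log n}$. Bonuses based on $\log(n/m)$ are due to Lai (1987); see also Audibert and Bubeck (2009).

We will repeatedly use the maximal inequality $\mathrm P(\max_{m\le b}\sqrt mZ_{im}\ge x)\le e^{-x^2/2b}$. It gives, for $z\ge0$,

$$\mathrm P(Z_{im}\ge z\text{ for some }m\in[a,b])\le e^{-z^2a/2b}, \tag{2}$$

and the same bounds hold for $-Z_{im}$.

## 3 The bandit cost of metareasoning

### 3.1 Evidence needed for a decision

An accurate decision requires many samples of each rejected action. The following bound is the change of measure of Lai and Robbins (1985), integrated over one scale of gaps.

Fix $K\ge1$ and $\epsilon\in(0,1)$. For $0<\delta\le K$ and $H>0$, define

$$G_i(\delta)=\{\delta\le\Delta_i<2\delta,\ |\theta^*|\le K\},\qquad M_i(H)=\frac{2H}{(1+\epsilon)^3\Delta_i^2}.$$

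**Theorem 1.** *For any selection rule, finite stopping time $\tau$ and decision $d$ with $\mathrm E\Delta_d\le r$,*

$$\mathrm P\big(G_i(\delta),\ N_i(\tau)\le M_i(H)\big)\le C\delta\left(\frac{re^H}{\delta^2}+e^{-\epsilon^2H/8}\right), \tag{3}$$

*where $C$ depends only on $k,\sigma_0,K,\epsilon$. Consequently $R_c^*=\Omega(c^{2/3})$.*

*Proof.* Take $\theta\in G_i(\delta)$, and form $\theta'$ by raising $\theta_i$ by $y=(1+\epsilon)\Delta_i$. Under $\theta'$, action $i$ is best by at least $\epsilon\delta$.

After $m$ samples of $i$, the log likelihood ratio of $\theta$ to $\theta'$ is $my^2/2-y\sqrt mZ_{im}$. For $m\le M_i(H)$ the first term is at most $H/(1+\epsilon)$. By the maximal inequality, the log ratio exceeds $H$ for some such $m$ with probability at most $e^{-\epsilon^2H/8}$. Writing $r(\theta)=\mathrm E_\theta\Delta_d$, we get

$$\begin{aligned}\mathrm P_\theta(N_i(\tau)\le M_i(H))&\le \mathrm P_\theta(d=i)+e^H\mathrm P_{\theta'}(d\ne i)+e^{-\epsilon^2H/8}\\&\le\frac{r(\theta)}\delta+\frac{e^Hr(\theta')}{\epsilon\delta}+e^{-\epsilon^2H/8}.\end{aligned}$$

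On $G_i(\delta)$ the map $\theta\mapsto\theta'$ is injective with absolute Jacobian $\epsilon$, and $f(\theta_i)\le Cf(\theta_i')$. Also $\mathrm P(G_i(\delta))\le C\delta$. Integrating gives (3).

Now take $\delta=c^{1/3}$. For small $c$ we have $\mathrm P(G_1(\delta))\ge p\delta$ with a constant $p>0$. Choose a constant $H$ so that $Ce^{-\epsilon^2H/8}\le p/4$. Then either $Cre^H/\delta^2>p/4$, or $\tau=\Omega(\delta^{-2})$ with probability at least $p\delta/2$. Both cases give regret $\Omega(c^{2/3})$. □

### 3.2 Regret bounds for any selection rule

A selection rule has to serve every value of $c$. At a given time $n$, each scale of gaps is constrained by a different value of $c$, and the Bayes regret adds these constraints up. Define

$$\psi(x)=\max\{1-2x,\ \gamma-(\gamma+2)x\},\qquad \rho(\gamma)=1+\frac{2(\gamma-1)^2}{\gamma}.$$

For $1\le\gamma\le2$ the two lines cross at $x=1-1/\gamma\le1/2$, so

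$$\int_0^{1/2}\psi(x)\,dx=\frac14+\frac{(\gamma-1)^2}{2\gamma}=\frac{\rho(\gamma)}4. \tag{4}$$

**Theorem 2.** *Let $1\le\gamma\le2$, and suppose $R_c(\pi)\le c^{\gamma/(1+\gamma)-o(1)}$ as $c\to0$. Then the Lai–Robbins ratio of $\pi$ has lower limit at least $\gamma$ for almost every $\theta$, and its Bayes ratio has lower limit at least $\rho(\gamma)$.*

*Proof.* Fix a small $\eta>0$. For $n^{-1/2+\eta}\le\delta\le K$ put

$$H_1=\log(n\delta^2)-\eta\log n,\qquad H_2=\log(n^\gamma\delta^{\gamma+2})-\eta\log n.$$

Note that $H_1\ge\eta\log n$. We claim that for some $\eta'>0$ and all large $n$, uniformly in $\delta$,

$$\mathrm P\big(G_i(\delta),\ N_i(n)\le M_i(H)\big)\le\delta n^{-\eta'} \tag{5}$$

in each of the following cases.

*Case 1: $H=H_1$ and $B_n\le\log^3n$.* Take $\tau=n$, and let $d$ be one of the first $n$ selections, drawn uniformly. Then $r=B_n/n$, so $re^H/\delta^2=B_nn^{-\eta}$. Now (5) follows from (3).

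*Case 2: $H=H_2\ge\eta\log n$.* Apply the hypothesis at the cost $c=(n^{1-\eta/4}\delta)^{-(1+\gamma)}$, for which $\log(1/c)=\Theta(\log n)$. It supplies $\tau$ and $d$ with

$$\mathrm E\tau\le\delta n^{1-\eta/4+o(1)},\qquad r\le(n\delta)^{-\gamma}n^{\eta/2+o(1)}.$$

Hence $\mathrm P(\tau>n)\le\delta n^{-\eta/4+o(1)}$ and $re^H/\delta^2\le n^{-\eta/2+o(1)}$. Since $N_i(\tau)\le N_i(n)$ when $\tau\le n$, (5) again follows from (3).

For the first assertion, fix $\delta$, so that $H_2=(\gamma-\eta+o(1))\log n$. Apply the Borel–Cantelli lemma to Case 2 along $n=2^j$. As $N_i(n)$ is monotone, almost surely on $G_i(\delta)$

$$\liminf_n\frac{N_i(n)}{\log n}\ge\frac{2(\gamma-\eta)}{(1+\epsilon)^3\Delta_i^2}.$$

Countably many choices of $K$ and $\delta$ cover $\{\Delta_i>0\}$. Let $\epsilon,\eta\to0$ and use Fatou's lemma.

For the second assertion we need only consider those $n$ with $B_n\le\log^3n$. Let $\delta=n^{-x}$ run over the powers of two in $[n^{-1/2+\eta},1]$. Then (5) holds with $H=\max(H_1,H_2)=(\psi(x)-\eta)\log n$, and so

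$$\mathrm E[\Delta_iN_i(n);G_i(\delta)]\ge\frac{2H}{(1+\epsilon)^3}\Big(\mathrm E[1/\Delta_i;G_i(\delta)]-n^{-\eta'}\Big).$$

As $\delta\to0$, $\sum_i\mathrm E[1/\Delta_i;G_i(\delta)]\to g_K\log2$, where $g_K$ is the integral defining $g$ restricted to $[-K,K]$. Successive values of $x$ differ by $\log2/\log n$. Summing over $i$ and $\delta$ therefore gives a Riemann sum, and

$$\liminf_n\frac{B_n}{\log^2n}\ge\frac{2g_K}{(1+\epsilon)^3}\int_0^{1/2-\eta}(\psi(x)-\eta)\,dx.$$

Let $K\to\infty$ and $\epsilon,\eta\to0$, and use (4). □

## 4 Stopping a bandit algorithm

We now show that these bounds are attained. The stopping rule has two parts. If one action receives nearly all the samples, we take it. Otherwise two actions are usually nearly tied. The index rule then samples them almost equally, which is the optimal way to compare them.

### 4.1 Sample counts

We first adapt the usual analysis of UCB. Let $W_t(y)$ be the event that at time $t$ the index of the best action is below $\theta^*-y$.

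**Theorem 3.** *For an admissible rule, all $y>0$ and all $t$ beyond a constant,*

$$\mathrm P_\theta(W_t(y))\le\frac{C(\log t)\,e^{-\sqrt{\log t}}}{ty^2}. \tag{6}$$

*For fixed $\epsilon\in(0,1/4)$, large $n$ and $\Delta_i>0$, with $\hat m_i$ equal to $\Delta_i^{-2}$ clipped to $[1,n]$,*

$$\mathrm E_\theta N_i(n)\le\frac{2h(n,\hat m_i)}{(1-2\epsilon)^2\Delta_i^2}+C\left(1+\frac1{\Delta_i^2}\right)\le C\left(1+\frac{\log n}{\Delta_i^2}\right). \tag{7}$$

*Proof.* Cover $[1,t]$ by consecutive intervals $[a,b]$ with $b/a=1+1/\log t$. Suppose $W_t(y)$ occurs and the best action $*$ has $m\in[a,b]$ samples. Then

$$-Z_{*m}\ge\sqrt{2\log(t/b)+2\sqrt{\log t}}+y\sqrt a.$$

By (2), this has probability at most $C(a/t)e^{-\sqrt{\log t}}e^{-ay^2/4}$. Comparison with an integral gives $\sum_a ae^{-ay^2/4}\le C(\log t)/y^2$, which proves (6).

If $i$ is selected at a time $t\in[k,n)$ when it has $m$ samples, then

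$$W_t(\epsilon\Delta_i)\text{ occurs,}\quad\text{or}\quad\bar X_{im}>\theta_i+\epsilon\Delta_i,\quad\text{or}\quad \sqrt{2h(n,m)/m}\ge(1-2\epsilon)\Delta_i.$$

The bound (6) is summable in $t$, and the second event has probability at most $e^{-m\epsilon^2\Delta_i^2/2}$. So the first two events account for at most $C(1+\Delta_i^{-2})$ selections in expectation. In the third, either $m\le\hat m_i$ or $m$ is at most the first term of (7). □

### 4.2 Paired tests

Table 2 lists the scales used from here on. All statements are for sufficiently small $c$.

| | |
|---|---|
| $L=\log(1/c)$, $\ \bar n=\lceil1/c\rceil$ | A logarithmic scale, and a time by which we will have stopped. |
| $m_0=\lceil c^{-2/3}L^{-8}\rceil$, $\ m_1=\lceil c^{-2/3}L\rceil$ | The least and greatest length of a test. |
| $\zeta=L^{1/8}$ | The standardized difference at which a test must stop. |
| $\delta_0=L/\sqrt{m_0}$, $\ \delta_1=c^{1/10}$ | The sizes of a near tie and of a clear separation. |
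| $\xi$ | Any quantity that is $o(L^{-p})$ for every fixed $p$. |

Table 2: Scales for the stopping rule.

**Definition 4.** A **paired test** for $P=\{i,j\}$ reads the samples of $i$ and $j$ in pairs, stops after $T_P\ge m_0$ pairs, and chooses $d_P\in P$. Its cost is

$$Y_P=2c(T_P-m_0)+\max(\theta_i,\theta_j)-\theta_{d_P}.$$

Put $w_m=\sqrt m\,|\bar X_{im}-\bar X_{jm}|$. The test is **truncated** if $T_P\le m_1$ and it never continues past an $m\ge m_0$ with $w_m>\zeta$.

Let $S_P$ be the event that $\bar X_{im_0}\ge\bar X_{lm_0}+\delta_1$ for all $i\in P$ and $l\notin P$. These events are disjoint.

The next result lets us compare with $R_c^*$ without computing it. It rests on the known optimality of equal allocation between two normal actions (Frazier, 2009; Fudenberg et al., 2018), for which we include the argument.

**Theorem 4.** *There are truncated paired tests with $\sum_P\mathrm E[Y_P;S_P]\le R_c^*+o(c^{2/3})$.*

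*Proof.* Let $D$ consist of the first $m_0$ samples of every action. Let $v_P$ be the infimum of $\mathrm E[Y_P\mid D]$ over all paired tests. It depends only on the samples of $P$, and randomization does not lower it.

Take any policy of finite regret $R$ and run it on the samples after $D$, which leaves its regret unchanged. Let $N$ be the number of samples it takes from $P=\{i,j\}$. Let $d'=d$ if $d\in P$, and $d'=i$ otherwise. We claim that

$$\mathrm E[cN+\max(\theta_i,\theta_j)-\theta_{d'}\mid D]\ge v_P-c. \tag{8}$$

Given $D$, samples of the other actions are merely independent randomization. If $\theta_i$ and $\theta_j$ have posterior precisions $\lambda_i$ and $\lambda_j$, then $\vartheta=\theta_i-\theta_j$ has precision $(\lambda_i^{-1}+\lambda_j^{-1})^{-1}\le(\lambda_i+\lambda_j)/4$, with equality at the start. So $N$ samples raise this precision by at most $N/4$.

Each sample raises the precision by an amount known in advance. It moves the posterior mean of $\vartheta$ by a centered normal step, and the step determines the sample. Observing a Brownian motion with drift $\vartheta$, for a time equal to that gain in precision, produces a step with the same law and the same posterior. The policy can therefore be simulated from such a motion in time at most $N/4$, preserving the joint law of $(\vartheta,N,d')$.

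Half the difference of a pair of samples is an increment of this motion over time $1/2$, and intermediate values can be filled in with Brownian bridges. Thus $\lceil N/2\rceil$ pairs suffice, which proves (8).

Next,

$$\Delta_d\ge\max(\theta_i,\theta_j)-\theta_{d'}-\Big(\max_{l\notin P}\theta_l-\theta_i\Big)^+.$$

On $S_P$ the last term has conditional mean $O(e^{-m_0\delta_1^2/16})=O(c)$; it is absent if $k=2$. Summing over the disjoint events $S_P$ and taking the infimum over policies gives

$$\sum_P\mathrm E[v_P;S_P]\le R_c^*+O(c).$$

Finally, take tests within $c$ of $v_P$ and truncate them, choosing the larger sample mean when a test is cut short. The posterior expected loss of that choice after $m\ge m_0$ pairs is at most $m^{-1/2}e^{-w_m^2/8}$. Under the prior, $w_m$ has density $O(m^{-1/2})$.

Cutting at $m_1$ therefore adds $O(1/m_1)$. Cutting because $w_{m_0}>\zeta$ adds $O(e^{-\zeta^2/8}/m_0)$. A later first crossing of $\zeta$ requires $w_{m_0}\le\zeta$, and so adds $O(\zeta e^{-\zeta^2/8}/m_0)$. All three terms are $o(c^{2/3})$. □

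The best truncated test can be found by backward induction.

### 4.3 The stopping rule

Let $m(n)=n-\max_iN_i(n)$ be the number of samples not given to the most sampled action. For parameters $0<\alpha\le1/2$ and $c^{-1/4}\le A\le c^{-1/2}$, put

$$\nu(m)=Am^\alpha+L^2m.$$

**Algorithm 1** (Stopping an index rule)

1. Run the index rule until the first time $\tau_1=n\ge k$ at which $n\ge\nu(m(n))$ or $m(n)\ge km_0$.
2. If $m(\tau_1)<km_0$, stop and take the most sampled action.
3. Otherwise let $P$ be the two most sampled actions, each of which has at least $m_0$ samples. Keep running the index rule until the samples drawn so far complete the test of Theorem 4 for $P$, and take $d_P$. If the test is incomplete at a time $n\ge3m_1$, stop and take either member of $P$.

The algorithm never overrides a selection. The idea of stopping on sample counts is taken from lil'UCB (Jamieson et al., 2014). That UCB splits its samples evenly between nearly tied actions was shown by Kalvit and Zeevi (2021); we need a version that holds at a stopping time.

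**Theorem 5.** *For an admissible rule $\pi$, put $H_u=h(\nu(u)/2,\,2u)$. Then*

$$R_c(\pi)\le Q_c+CcA\,\mathrm E\big[\min(m_0,1+L/\Delta^2)^\alpha\big]+C\sum_u\min\Big(1,\frac Lu\Big)\frac{e^{-H_u}}{H_u}, \tag{9}$$

*where $u$ runs over the powers of two in $[1,km_0]$. The term $Q_c$ satisfies both $Q_c\le(1+o(1))R_c^*$ and $Q_c=O(c^{2/3}L^{10})$.*

*Proof.* We use Algorithm 1, which stops by time $\max(\nu(km_0)+1,3m_1)\le\bar n$. By Theorem 1, terms that are $o(c^{2/3})$ can be absorbed into $Q_c$.

Let $V$ be the event that $|Z_{im}|\le3\sqrt L$ for all $i$ and all $m\le\bar n$. Its complement has probability $O(c^3)$ and is independent of $\theta$, so it contributes $O(c^3)$ to the regret. On $V$, up to time $\bar n$,

$$\text{an action $i$ with $m$ samples has index at most }\theta_i+C\sqrt{L/m}. \tag{10}$$

*The time spent in step 1.* We have $\tau_1\le1+\nu(m(\tau_1-1))$. The count $m(\tau_1-1)$ is at most $km_0$, and at most the number of suboptimal samples by time $\bar n$. By (7) and Jensen's inequality,

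$$\mathrm E_\theta\tau_1\le C\,\nu\big(\min(m_0,1+L/\Delta^2)\big).$$

The first part of $\nu$ gives the second term of (9). Since $\Delta$ has a bounded density, the linear part costs $O(cL^2\sqrt{Lm_0})=o(c^{2/3})$.

*The loss in step 2.* Suppose $V$ holds and step 2 takes a suboptimal action $\ell$. Put $m=m(\tau_1)$. When $\ell$ was last selected it had $\tau_1-m-1\ge\nu(m)/2$ samples, and the best action had some number $j\le m$.

By (10), the index of $\ell$ was then at most $\theta_\ell+C/\sqrt{Lj}$. Let $u$ be the power of two with $u\le j<2u$. The bonus of the best action was at least $\sqrt{2H_u/j}$. Therefore

$$-Z_{*j}\ge\sqrt{2H_u}+\Delta_\ell\sqrt u-C/\sqrt L. \tag{11}$$

Split the integers of $[u,2u)$ into $O(\min(u,L))$ blocks $[a,b]$ with $b/a\le1+1/L$. Admissibility gives $\sqrt{\log(A/2)}\le H_u\le CL$. So by (2), the probability given $\theta$ that (11) holds somewhere in a given block is at most

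$$C\exp\big(-H_u-\Delta_\ell\sqrt{uH_u}\big).$$

Multiply by the loss $\Delta_\ell$, sum over $\ell$ and apply (1). Each block contributes at most $Ce^{-H_u}/(uH_u)$. Summing gives the third term of (9).

*The cost of step 3 when $P$ contains a poor action.* Let $\Gamma=c(\tau-\tau_1)+\Delta_d$ be the remaining cost when step 3 is reached. Since $3cm_1\le\delta_0$, we have $\Gamma\le\delta_0+\Delta_d$.

Suppose the worse member $i$ of $P$ has $\Delta_i>\delta_0$, so that $\Gamma\le2\Delta_i$. On $V$, once $i$ has $m_0/2$ samples its index is below $\theta^*-\Delta_i/2$, by (10). For it to reach $m_0$ samples, $W_t(\Delta_i/2)$ must occur at $m_0/3$ or more times $t\in[m_0/2,\bar n]$.

By (6) and Markov's inequality, this has probability at most $\xi/(m_0\Delta_i^2)$ given $\theta$. This case therefore contributes at most

$$\frac\xi{m_0}\int_{\delta_0}^\infty\frac{q(y)}y\,dy=o(c^{2/3}).$$

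*The cost of step 3 in a near tie.* In the remaining case both members of $P$ have gaps at most $\delta_0$. Then $\Delta\le\delta_0$ and $\Gamma\le2\delta_0$. The contribution is $O(\delta_0^2)=O(c^{2/3}L^{10})$, which is the second bound on $Q_c$.

For the first bound, consider three conditions:

1. Every action outside the best two has gap at least $2\delta_1$.
2. $|Z_{im}|\le\zeta$ for all $i$ and all $m\le\bar n$.
3. The actions outside the best two receive at most $c^{-1/4}$ samples in total by time $\bar n$.

The probability that $\Delta\le\delta_0$ and the first condition fails is $O(\delta_0\delta_1)$. The second fails with probability $O(Le^{-\zeta^2/4})$ given $\theta$, by (2) on dyadic blocks. Given any $\theta$ satisfying the first, the third fails with probability $O(L\delta_1^{-2}c^{1/4})$, by (7). These failures together contribute $\xi\delta_0^2=o(c^{2/3})$, so we assume all three conditions.

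Then $P$ consists of the best two actions, and $S_P$ holds. Write $T=T_P$. If $T=m_0$, the test is complete at time $\tau_1$ and $\Gamma=Y_P$. Otherwise $w_{T-1}\le\zeta$, and hence $\Delta\sqrt{T-1}\le3\zeta$.

Put $\epsilon=L^{-1/16}$. Suppose that at some time $n\le\bar n$ one member of $P$ has $m<T$ samples and the other has at least $(1+\epsilon)T$. As $h$ is nonincreasing in its second argument, the index of the first exceeds that of the second by at least

$$\frac1{\sqrt m}\Big(\sqrt{2h(n,m)}\,\big(1-(1+\epsilon)^{-1/2}\big)-5\zeta\Big).$$

This is positive, because $h(n,m)\ge\sqrt{\log m_0}$ makes the first term in the bracket $\Omega(L^{3/16})$, while $\zeta=L^{1/8}$.

So neither member exceeds $(1+\epsilon)T+1$ samples before both have $T$. The samples needed to complete the test have thus been drawn by time

$$(2+\epsilon)T+1+c^{-1/4}\le2(1+\epsilon)T<3m_1.$$

Hence $d=d_P$ and $\Gamma\le(1+\epsilon)Y_P+4cm_0$. Since $Y_P\ge0$, the expected contribution is at most

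$$(1+\epsilon)\sum_P\mathrm E[Y_P;S_P]+4cm_0\,\mathrm P(\Delta\le\delta_0).$$

The last term is $O(c^{2/3}L^{-3})$. Theorem 4 bounds the rest by $(1+o(1))R_c^*$. □

Because $\Delta$ has a bounded density, the expectation in (9) is $O(L^{3/2})$ for $\alpha=1/2$, and $O(L^{1/4})$ for $\alpha=1/4$.

### 4.4 Optimal selection rules

**Theorem 6.** *For $1\le\gamma<2$ we have $R_c(\pi_\gamma)=o(c^{\gamma/(1+\gamma)})$. For $\gamma=2$,*

$$R_c(\pi_2)=(1+o(1))R_c^*=c^{2/3+o(1)}.$$

*For every $\gamma\in[1,2]$, the Lai–Robbins ratio of $\pi_\gamma$ tends to $\gamma$ for almost every $\theta$, and its Bayes ratio tends to $\rho(\gamma)$.*

*Proof.* Put $\beta=\gamma/(1+\gamma)$. Apply Theorem 5 with $\alpha=1/2$ and $A=c^{-1/(1+\gamma)}L^{-2}$. The second term of (9) is $O(c^\beta L^{-1/2})$. Since $\nu(u)\ge A\sqrt u$,

$$e^{-H_u}\le(2u)^{1+\gamma/2}(A\sqrt u/2)^{-\gamma}e^{-\sqrt{\log(A/2)}}=\xi uA^{-\gamma}.$$

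There are $O(L)$ values of $u$, so the third term is $\xi c^\beta$. Thus $R_c(\pi_\gamma)\le Q_c+o(c^\beta)$. Together with Theorem 1, this gives the claims about metalevel regret.

Theorem 2 now gives the lower limits of both ratios. For fixed $\theta$ we have $h(n,\hat m_i)=(\gamma+o(1))\log n$. Letting $\epsilon\to0$ in (7) gives the upper limit of the Lai–Robbins ratio.

For the Bayes ratio, integrate using (1). Gaps below $n^{-1/2}$ contribute $O(1)$, since $N_i(n)\le n$. Gaps above 1 contribute $O(\log n)$, by (7). For a gap $y=n^{-x}$ in between, $h(n,y^{-2})=\psi(x)\log n+\sqrt{\log n}$. So (7) gives

$$B_n\le\frac{2\log^2n}{(1-2\epsilon)^2}\int_0^{1/2}\psi(x)\,q(n^{-x})\,dx+O(\log^{3/2}n).$$

Use dominated convergence and (4), and let $\epsilon\to0$. □

### 4.5 UCB as a metareasoner

**Theorem 7.** *Let $\pi$ be UCB with constant $\kappa>0$. If $\kappa\ge2$, then $R_c(\pi)/R_c^*\to1$. If $\kappa<2$, then*

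$$R_c(\pi)=c^{\kappa^2/(\kappa^2+2)+o(1)},$$

*so that $R_c(\pi)/R_c^*$ grows as a power of $1/c$.*

*Proof.* Put $\gamma=\min(\kappa^2/2,2)$ and $\beta=\gamma/(1+\gamma)$.

*Upper bound for $\gamma>1$.* The rule is admissible. Apply Theorem 5 with $\alpha=1/4$ and $A=c^{-1/(1+\gamma)}L^{-3/8}$. The second term of (9) is $O(c^\beta L^{-1/8})$. Since $H_u\ge\gamma\log(Au^{1/4}/2)=\Omega(L)$, the third is $O(A^{-\gamma}/L)=O(c^\beta L^{-1/4})$. Hence $R_c(\pi)\le Q_c+o(c^\beta)$. In particular this settles the case $\kappa\ge2$, including the endpoint.

*Upper bound for $\gamma\le1$.* Stop at $n=\lceil c^{-1/(1+\gamma)}\rceil$ and take the most sampled action $\ell$. Apply (2) on $O(\log^2n)$ blocks of ratio $1+1/\log n$. Except on an event of probability $O(n^{-\gamma}\log^2n)$, which is independent of $\theta$,

$$|Z_{im}|\le\sqrt{2\gamma\log(n/2k)}\quad\text{for all $i$ and all $m\le n$.}$$

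When $\ell$ was last selected it had at least $n/2k$ samples. Off the exceptional event, the best action then had index at least $\theta^*$, so $\Delta_\ell\le C\sqrt{(\log n)/n}$. By (1), the regret is at most

$$cn+O\big((\log n)/n+n^{-\gamma}\log^2n\big)=c^{\beta-o(1)}.$$

*Lower bound for $\kappa<2$.* Fix $y>0$. By the strong law, the sample mean of the best action is below $\theta^*-y$ for only finitely many $m$. For those $m$ the bonus tends to infinity with $n$, so the index of the best action is eventually at least $\theta^*-y$.

After that time, a suboptimal action $i$ with a sufficiently large count $m$ is selected only if $\sqrt{2\gamma(\log n)/m}\ge\Delta_i-2y$. As $y$ is arbitrary, almost surely

$$\limsup_n N_i(n)/\log n\le2\gamma/\Delta_i^2.$$

Apply Theorem 1 with $K=\delta=1$ and $H=(1+\epsilon)^4\gamma\log n$, where $n=\lceil c^{-1/(1+\gamma)}\rceil$. The probability of $G_1(1)\cap\{N_1(n)\le M_1(H)\}$ tends to $p=\mathrm P(G_1(1))>0$. So for small $c$, every $\tau$ and $d$ satisfy either $\mathrm P(\tau>n)\ge p/2$ or, by (3), $\mathrm E\Delta_d\ge e^{-H}/C$. In both cases the regret is $\Omega(c^{(1+\epsilon)^4\beta})$. Let $\epsilon\to0$. □

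## 5 Prospects for MCTS

Hay and Russell expected bandit algorithms to neglect actions whose current estimates are low. Theorem 2 confirms this for every algorithm that is optimal for bandits. Theorems 6 and 7 show that, for a single choice among actions and cheap computation, the defect is removed by doubling the exploration and adding a stopping rule. Three limitations remain.

- *Moderate costs.* The results are asymptotic with $k$ fixed, and our error terms vanish only as powers of $\log(1/c)$. They are consistent with the advantage over UCB that Hay et al. (2012) measured with 25 actions at moderate costs.
- *Other sampling models.* Theorem 4 uses normality and equal variances. With unequal variances a near tie should be sampled unevenly, and the index would have to produce the right proportions. We have not treated this case or the Bernoulli model.
- *Depth.* In UCT, a node that is visited about $\log n$ times uses $\log\log n$ in the bonuses of its children (see Coquelin and Munos, 2007). Theorem 7 therefore gives no guarantee for the same constant used throughout a tree.

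The next case to settle is a tree of depth two, where each node's exploration may depend on the number of simulations at the root.
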